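# Self-Sparring with Many Simultaneous Duels

Claude

*Autonomous unpublished manuscript*

## Abstract

SelfSparring (Sui et al., 2017) is a multi-dueling bandits algorithm that fills $m$ slots per round by Thompson Sampling and feeds the duels between slots back to a single posterior. We ask how its regret depends on $m$. When $m$ is large and all pairs of slots are compared, one round identifies the best arm, so regret $O(m)$ is easy to achieve. We show that SelfSparring can instead need more rounds as $m$ grows. With the default learning rate, its regret is $O(m^{5/3}/(\ln m)^{1/3})$ on every instance with a Condorcet winner, and this order is attained with three arms and a linear link. On every instance without ties in which two arms have positive Borda score, the regret is at least $m^{7/5}$ up to a logarithmic factor. We also determine the worst-case order jointly in $m$, the learning rate and the horizon $T$, for $m\le T\le\exp(m^{1/4})$. Even the best learning rate leaves regret $\Theta(m(\ln T/\ln\ln T)^{1/4})$.

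## 1 Introduction

Many systems that learn from preferences can compare several options at once. Sui et al. (2017) model this by letting the learner choose a multiset of $m$ arms in each round. Their algorithm for independent arms, IndSelfSparring, keeps one Beta distribution per arm and samples all $m$ choices from these distributions. Their regret guarantee concerns $T\to\infty$ with $m$ fixed, and their multi-dueling experiments on synthetic data use $m=4$.

It is natural to expect that a larger $m$ shortens learning, since each round yields up to $\binom m2$ comparisons. In this paper, we show that the opposite can happen: the algorithm can need about $m^{2/3}$ rounds to settle on the best arm.

The cause is that two copies of one arm may duel each other. After the first round, the posterior is so narrow that one arm takes every slot. That arm wins exactly half of its duels, which pulls its estimate toward $1/2$ until another arm takes every slot. The above-average arms therefore take turns without meeting. When their scores are in a suitable rational ratio, the rare duels between them adjust the estimates just enough to keep them apart.

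We prove matching upper and lower bounds for this effect. For learning rate $\eta$ and $\lambda=\eta m(m-1)$, the worst-case order of the regret is
$$m\left[\left(\frac{\lambda}{\ln\lambda}\right)^{1/3}+\frac{\ln T}{\lambda}\right].$$
The upper bound holds on every instance with a Condorcet winner, and the lower bound holds on an explicit class of instances. The instance is fixed throughout, and constants depend on it.

## 2 Background

### 2.1 Dueling and Multi-dueling Bandits

The dueling bandits problem was formalized by Yue et al. (2012). SelfSparring descends from the Sparring algorithm of Ailon et al. (2014), and the multi-dueling problem was also studied by Brost et al. (2016).

The closest work on the role of $m$ is that of Du et al. (2020). Their MultiRUCB algorithm compares at most $m$ distinct arms, and its finite-time bound on regret averaged over the chosen arms improves with $m$. Akash et al. (2026) obtain logarithmic regret when only the winner is observed, and Agarwal et al. (2022) study duels performed in batches. These results concern other algorithms. We know of no published bound on how the regret of SelfSparring grows with $m$.

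### 2.2 Thompson Sampling

In conventional bandits, Thompson Sampling keeps its guarantees under suitable batching (Kalkanli and Özgür, 2021; Karbasi et al., 2021). There, playing an arm repeatedly improves its estimate, whereas in SelfSparring it pulls the estimate toward $1/2$.

We use one result about the posterior (Marchal and Arbel, 2017, Theorem 1). If $\theta\sim\mathrm{Beta}(a,b)$ with $a,b>0$, then
$$\mathbb E\,e^{y(\theta-\mathbb E\theta)}\le \exp\left(\frac{y^2}{8(a+b+1)}\right)\quad\text{for all real }y. \tag{1}$$

### 2.3 Divisor Methods

A divisor method of apportionment awards seats one at a time, each to the party that maximizes $\text{votes}/(\text{seats}+\delta)$ (Balinski and Young, 1982). D'Hondt's method has $\delta=1$ and Sainte-Laguë's has $\delta=1/2$. Janson (2011) studies these methods when the number of seats is large. We will see that SelfSparring on $K$ arms initially allocates its rounds by such a method, with $\delta$ close to $1/K$. The feedback that stabilizes a periodic allocation resembles mode locking of circle maps (Arnold, 1961). Our proofs use no results from either subject.

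## 3 Multi-dueling Bandits with Many Slots

There are $K\ge 2$ arms. Arm $i$ beats arm $j$ with probability $1/2+\phi_{ij}$, where the matrix $\Phi=(\phi_{ij})$ is antisymmetric. We assume that arm 1 is a Condorcet winner, so $\Delta=\min_{j\ne1}\phi_{1j}>0$. Let $x_i(t)$ be the *share* of arm $i$, the fraction of the $m$ slots it receives in round $t$. The regret of Sui et al. is
$$R_T=m\sum_{t=1}^T\sum_{i}x_i(t)\,\phi_{1i}.$$

**Feedback Mechanism.** We use all-pairs feedback. Each unordered pair of slots duels once, and the outcomes are independent given the arms.

**Borda Scores and Resonance.** The Borda score of arm $i$ is $B_i=\sum_j\phi_{ij}$. The scores sum to zero, and $B_1>0$. We call an instance *resonant* if

- $B_2>0$ and $B_j<0$ for all $j\ge3$, and
- $B_1/B_2=a/b$ for coprime positive integers with $a\not\equiv b \pmod K$.

**Parameter Range.** We assume throughout that
$$0<\eta\le4,\qquad m\le T\le\exp(m^{1/4}).$$
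This includes the rates $\eta=1$ (the default) and $\eta=3.5$ used by Sui et al. We write
$$\lambda=\eta m(m-1),\qquad \tau=(\lambda/\ln\lambda)^{1/3}.$$
The positive constants $c,C$ depend only on $\Phi$ and may change from line to line. "Large" means above a threshold that depends on $\Phi$, and $o(1)$ refers to $\lambda\to\infty$. If $\lambda$ is large, then $m$ is large and $\tau\le m^{2/3}$.

Regret $O(m)$ is achievable in this range. Give each arm at least $\lfloor m/K\rfloor$ slots in round 1, then commit to the arm that won a majority against every other arm. By Hoeffding's inequality, this fails with probability at most $Ke^{-cm^2}$.

## 4 Algorithm & Results

We analyze the algorithm of Sui et al. without modification. All proofs are in Appendix A.

> **Algorithm 1: IndSelfSparring.** Set $S_i=F_i=0$ for all $i$. In each round:
>
> 1. For each of the $m$ slots, draw fresh independent $\theta_i\sim\mathrm{Beta}(S_i+1,F_i+1)$ and select $\arg\max_i\theta_i$.
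> 2. For each duel, add $\eta$ to $S$ of the winning arm and to $F$ of the losing arm.

We describe the state after round $t$ by the *count* $n_i(t)$ and the *credit* $w_i(t)$ of each arm:
$$n_i(t)=\frac{S_i+F_i+2}{\lambda}=\frac2\lambda+\sum_{t'\le t}x_i(t'),\qquad w_i(t)=\frac{S_i-F_i}{2\lambda}.$$
The posterior mean of $\theta_i-1/2$ is $\mu_i=w_i/n_i$. We also set
$$\sigma_i^2=\frac1{4\lambda n_i},\qquad z_{ij}=\frac{\mu_i-\mu_j}{\sqrt{\sigma_i^2+\sigma_j^2}},\qquad U=\sum_{j\ne1}n_j .$$
Let $p_i(t)$ be the probability, given the past, that a slot in round $t$ selects arm $i$. A prime on a state variable denotes its value one round later. Only duels between different arms move credit, so
$$\sum_iw_i=0,\qquad |w_i'-w_i|\le x_i(1-x_i). \tag{2}$$

After round 1, we have $w_i\approx B_i/K^2$ and $n_i\approx1/K$. An arm that then takes every slot keeps its credit and adds one to its count. This is a divisor method with the Borda scores as votes. Around round $t$, one such step lowers the leading mean by order $t^{-2}$, while the posterior has width of order $(\lambda t)^{-1/2}$. These are comparable when $t\approx\lambda^{1/3}$.

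### 4.1 Upper Bound

The first two lemmas hold on a concentration event $\mathcal E$, defined in Lemma 6, whose probability is at least $1-\exp(-cm^{0.3})$. We first show that the best arm has a dominant round at a time when its count is of order $\tau$.

**Lemma 1.** There are constants $c_2>0$ and $C_2\ge1$ such that, for each fixed $A\ge1$ and $\lambda$ large (depending on $A$), the following holds on $\mathcal E$. At some time $1\le t_1\le\lceil A\tau\rceil$,
$$n_1\ge c_2A\tau,\qquad n_j\le C_2n_1\ \text{ and }\ w_j\ge-2\ \text{ for all }j,\qquad 1-p_1(t_1+1)\le\lambda^{-1/4}.$$

From then on, the best arm's mean moves in small steps. A rival that comes close is compared with it and loses credit before it can take over.

**Lemma 2.** For a suitable constant $A$ and large $\lambda$, on $\mathcal E$ we have $x_1(t)\ge1-\Delta/4$ for all $t_1<t\le T$. Moreover, for $t_1\le t\le T$,
$$w_1(t)\le C+C\sqrt{U(t)\ln t/\lambda}. \tag{3}$$

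**Theorem 1.** On every instance with a Condorcet winner, for large $\lambda$,
$$\mathbb E R_T\le Cm\left(\tau+\frac{\ln T}{\lambda}\right).$$

### 4.2 Resonant Case

We next show that both terms are needed. On a resonant instance, arms 1 and 2 alternate with period $a+b$. Noise from the first round perturbs the ratio of their credits by about $m^{-1/2}$, so the pattern drifts toward a tie within about $m^{1/2}$ rounds. Near a tie, however, a few duels transfer credit from arm 2 to arm 1. For one sign of the perturbation, this transfer cancels the drift.

**Lemma 3.** On a resonant instance there is a constant $c_3>0$ such that, with probability at least $1/2-o(1)$, arm 2 receives total share $\frac{b}{a+b}c_3\tau-O(1)$ in the first $\lfloor c_3\tau\rfloor$ rounds.

The second term is the cost of exploring with a wide posterior.

**Lemma 4.** On every instance, for every $\eta$ and large $m$, we have $\mathbb ER_T\ge cm\min\{\sqrt T,\ \ln T/\lambda\}$.

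**Theorem 2.** On every resonant instance, for large $\lambda$,
$$\mathbb ER_T=\Theta\left(m\left[\left(\frac\lambda{\ln\lambda}\right)^{1/3}+\frac{\ln T}\lambda\right]\right).$$

**Corollary 1.** On every resonant instance, as $m\to\infty$:

1. For fixed $\eta$, the expected regret is $\Theta(m^{5/3}/(\ln m)^{1/3})$.
2. Its infimum over $\eta\in(0,4]$ is $\Theta(m(\ln T/\ln\ln T)^{1/4})$. This order is attained at $\eta=(\ln T)^{3/4}(\ln\ln T)^{1/4}/m^2$.

Thus tuning removes most of the loss, but no learning rate in this range achieves $O(m)$.

### 4.3 General Case

Superlinear regret does not require resonance. In this subsection $\eta$ is fixed, and constants may depend on it. Let $P=\{i:B_i>0\}$. Set $h_m=m^{1/2}$ if all ratios $B_i/B_j$ with $i,j\in P$ are rational, and $h_m=m^{2/5}/(\ln m)^{1/5}$ otherwise.

**Theorem 3.** Suppose $|P|\ge2$ and $\phi_{ij}\ne0$ for all distinct $i,j\in P$. Let $t_m\to\infty$ with $t_m=o(h_m)$. With probability tending to one, each of the rounds $2,\dots,t_m$ gives all slots to a single arm, and each $i\in P$ receives a fraction $B_i/\sum_{j\in P}B_j+o(1)$ of these rounds. Consequently, $\mathbb ER_T\ge cmh_m$ for large $m$.

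During these rounds, the algorithm never compares two different arms. Our last result shows that the slowdown requires both self-duels and a second arm with nonnegative score.

**Proposition 1.** Let $m$ be large.

1. If $B_j<0$ for all $j\ne1$, then $\mathbb ER_T=O(m)$.
2. Suppose that duels between copies of one arm are discarded, and that a unique arm has the largest Borda score. Then $\mathbb ER_T=O(m)$ if this is arm 1, and $\mathbb ER_T=\Omega(mT)$ otherwise.

Discarding self-duels is therefore a remedy under the assumptions of Sui et al. These are a total order $1\succ\dots\succ K$ and Approximate Linearity: $\phi_{ik}-\phi_{jk}\ge\gamma\phi_{ij}$ for $i<j<k$ and some $\gamma>0$. They give $\phi_{1k}\ge\phi_{jk}$ for all $k$, strictly at $k=j\ne1$, so arm 1 has the largest score. With only a Condorcet winner, the remedy can fail.

## 5 Examples

The following are exact calculations. We ran no simulations.

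**Three Arms.** Take utilities $\nu=(0.8,0.7,0.3)$ and the linear link $\phi_{ij}=(\nu_i-\nu_j)/2$, which satisfies Approximate Linearity with $\gamma=1$. Then $B=(0.3,0.15,-0.45)$, so the instance is resonant. As $m\to\infty$, the successive values of $\mu_1$ are $0.1$ divided by $1,4,7,10,\dots$, and those of $\mu_2$ are $0.1$ divided by $2,8,14,\dots$. The two lists never meet, and the rounds after the first go to arms $1,2,1,1,2,1,1,2,\dots$.

**Synthetic Benchmarks.** The table applies our results, with $\eta=1$, to the 16-arm utility profiles of Sui et al. In the last row, arm $i$ wins with probability $\nu_i/(\nu_i+\nu_j)$, a link used by Ailon et al. (2014).

| Profile and link | Positive Borda scores | Expected regret |
|---|---|---|
| 1good, linear | one, with all others negative | $\Theta(m)$ |
| arith, logit | at least two | $\Omega(m^{7/5}/(\ln m)^{1/5})$ |
| arith, linear | eight, in rational ratios | $\Omega(m^{3/2})$ |
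| 2good, ratio | two, in the ratio $381:347$ | $\Theta(m^{5/3}/(\ln m)^{1/3})$ |

## 6 Conclusions

We determined the worst-case order of the regret of IndSelfSparring as a function of the number of slots, the learning rate and the horizon. At a fixed learning rate, more duels per round can mean more rounds of learning. The order-optimal rate is $m^{-2}$ times a factor polylogarithmic in $T$.

Our results concern $m$ much larger than $K$, and the thresholds in our proofs are large. They do not contradict the experiments of Sui et al. or their asymptotic claim for fixed $m$. We have not shown that the exponent $7/5$ is attained, although we conjecture that it is for almost every instance with $|P|\ge2$. Other feedback mechanisms, such as a single ranking of the slots, also remain open.

## Appendix A: Proofs

### A.1 Auxiliary Lemmas

**Lemma 5 (comparing two posteriors).**

(a) If $z_{ij}\ge0$, then $\mathbb P(\theta_j\ge\theta_i)\le e^{-z_{ij}^2/2}$.

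(b) Let $\lambda$ be large, $n_i,n_j\ge1/(3K)$ and $|\mu_i|\le1/200$. If $z_{ij}\le z$ with $0\le z\le\lambda^{1/4}$, then $\mathbb P(\theta_j>\theta_i)\ge ce^{-0.55z^2}$.

*Proof.* Part (a) follows from (1) and Chernoff's bound.

Part (b) follows from (a) if $z_{ij}\le-2$. Otherwise $|\mu_j-\mu_i|\le C\lambda^{-1/4}$. For $k\in\{i,j\}$, let $Y_k=(\theta_k-1/2-\mu_k)/\sigma_k$ and $N=\lambda n_k$.

The variance of $Y_k$ is at most 1, so its maximal density is at least $3/16$ by Chebyshev's inequality. Its mode is $4\mu_k\sqrt N/(N-2)\in[-1,1]$. Where $|Y_k|\le\lambda^{1/4}+1$, we have $|\theta_k-1/2|\le0.01$. The second derivative of the log-density there is at least $-\sigma_k^2N/0.49^2\ge-1.05$. In this range, the density at $y$ is therefore at least
$$\tfrac3{16}e^{-0.525(|y|+1)^2}\ge ce^{-0.53y^2}.$$

Put $\sigma^2=\sigma_i^2+\sigma_j^2$. Consider the unit square on which $-Y_i-z\sigma_i/\sigma$ and $Y_j-z\sigma_j/\sigma$ both lie in $(0,1)$. On it, $\theta_j>\theta_i$ and $Y_i^2+Y_j^2\le(z+\sqrt2)^2$. Integrating over the square proves (b). ∎

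For a set $J$ of arms, let $x_J$ and $p_J$ denote sums over $J$.

**Lemma 6 (concentration).** For large $m$, the following event $\mathcal E$ has probability at least $1-\exp(-cm^{0.3})$.

- (E1) In every round up to $T$ and for every $i$, $\ |w_i'-w_i-x_i(\Phi x)_i|\le\frac\Delta4x_i(1-x_i)$.
- (E2) In every round up to $T$ and for every $J$, $\ |x_J-p_J|\le p_J/2+m^{-0.7}$.
- (E3) For every $j$, $\ \sum_{t=2}^Tx_j(t)\mathbf 1\{p_j(t)\le t^{-2}\}\le3$.

*Proof.* Given $x$, arm $i$ plays $m^2x_i(1-x_i)$ duels against other arms. This number is either zero or at least $m-1$. Each such duel changes $w_i$ by $\pm1/(2m(m-1))$, and the mean total change is $\frac m{m-1}x_i(\Phi x)_i$. Since $|x_i(\Phi x)_i|\le x_i(1-x_i)/2$, Hoeffding's inequality bounds each failure probability in (E1) by $2e^{-cm}$.

Bernstein's inequality bounds each failure probability in (E2) by $2\exp(-cm^{0.3})$.

For (E3), the exponential of the partial sums of $m(x_j-(e-1)p_j)\mathbf 1\{p_j\le t^{-2}\}$ is a supermartingale. Since $(e-1)\sum_{t\ge2}t^{-2}<2$, each failure probability is at most $e^{-m}$. A union bound using $T\le\exp(m^{1/4})$ completes the proof. ∎

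We have $(\Phi x)_1\ge\Delta(1-x_1)$ and $(\Phi x)_j\le-\Delta+(1-x_1)$ for $j\ne1$. Hence, on $\mathcal E$,
$$w_1'-w_1\ge\tfrac\Delta2x_1(1-x_1), \tag{4}$$
$$w_j'-w_j\le-\tfrac\Delta2x_j\quad\text{if } j\ne1\text{ and }x_1\ge1-\Delta/4. \tag{5}$$
Since $p_i(1)=1/K$, we also have $n_i(t)\ge1/(3K)$ and $w_1(t)\ge c_1:=\Delta/(18K^2)$ for $1\le t\le T$.

We now describe the first round. Let $\xi_i=x_i(1)-1/K$. For $1\le D\le m^{1/4}$, define the event
$$\mathcal F_D=\left\{\|\xi\|\le D/\sqrt m,\quad |w_i(1)-x_i(1)(\Phi x(1))_i|\le D/m\ \text{ for all }i\right\}.$$
Fix arms $i,j$ with $B_i,B_j>0$ and $\phi_{ij}>0$. For integers $k,l\ge0$, put $\kappa_k=Kk/(Kk+1)$ and
$$g_{kl}=\ln\frac{B_i(Kl+1)}{B_j(Kk+1)},\qquad v_{kl}=K\left(\kappa_k\mathbf e_i-\kappa_l\mathbf e_j+\frac{\Phi_i}{B_i}-\frac{\Phi_j}{B_j}\right).$$
Here $\mathbf e_i$ is a unit vector and $\Phi_i$ is row $i$ of $\Phi$. Let $v_\infty$ be the same vector with both $\kappa$'s replaced by 1.

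**Lemma 7 (the first round).** We have $\mathbb P(\mathcal F_D)\ge1-C/D^2$. On $\mathcal F_D$, for large $\lambda$ and uniformly in $k,l$,
$$G_{kl}:=\ln\frac{w_i(1)/(n_i(1)+k)}{w_j(1)/(n_j(1)+l)}=g_{kl}+\langle v_{kl},\xi\rangle+O\left(\frac{D^2}m+\frac1\lambda\right),$$
$$\ln\frac{w_i(1)}{w_j(1)}=\ln\frac{B_i}{B_j}+\langle v_\infty,\xi\rangle+O\left(\frac{D^2}m\right).$$
For $v=v_{kl}$ or $v=v_\infty$, the distribution function of $\sqrt m\langle v,\xi\rangle$ is uniformly within $C/\sqrt m$ of that of a centered normal variable with variance in $[c,C]$.

*Proof.* The probability bound is Chebyshev's inequality. The expansions are Taylor's formula for $\ln x_i+\ln(\Phi x)_i$ and $\ln(k+x_i)$ at the uniform vector.

Coordinate $i$ of $v_{kl}/K$ is $\kappa_k+\phi_{ij}/B_j$, while its average coordinate is $(\kappa_k-\kappa_l)/K\le\kappa_k$. A uniformly chosen coordinate of $v_{kl}$ is therefore bounded and has variance at least $c$. The same holds for $v_\infty$. Since $\langle v,\xi\rangle$ is the centered average of $m$ independent such coordinates, the Berry–Esseen theorem applies. ∎

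### A.2 Upper Bound

**Lemma 1 (the best arm has a dominant round).**

*Proof.* Let $t_0=\lceil A\tau\rceil$, which is at most $T$ for large $\lambda$. The constants below do not depend on $A$. At times $1,\dots,t_0$ we have $\mu_1\ge c_1/(t_0+1)$.

Call a round in $\{2,\dots,t_0\}$ *idle* for $j\ne1$ if it starts with $\mu_j\le\mu_1/2$. In such a round, $z_{1j}\ge c\sqrt\lambda/t_0\ge\lambda^{1/7}$, so $p_j\le1/\lambda$. By (E2), the total share of $j$ in its idle rounds is at most $t_0(2/\lambda+m^{-0.7})\le1$.

Every other round starts with $w_j\ge0$. Applying (2) from the last such round onward gives $w_j\ge-2$ up to time $t_0$. Hence $w_i\le2K$ for all $i$.

A non-idle round after the first starts with $n_j<2w_jn_1/w_1\le4Kn_1/c_1$. Thus, at times $1,\dots,t_0$,
$$n_j\le4Kn_1/c_1+3\le C_2n_1 .$$
Since $\sum_in_i(t_0)\ge t_0$, we get $n_1(t_0)\ge2c_2t_0$ with $c_2=1/(2KC_2)$.

The rounds up to $t_0$ that start with $n_1\ge c_2t_0$ therefore give arm 1 total share at least $c_2t_0-1$. By (4), $\sum_{t\le t_0}x_1(1-x_1)\le4K/\Delta$. So one of these rounds, say $t_1+1$, has $1-x_1\le C/t_0$. In that round, (E2) gives
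$$1-p_1\le2C/t_0+2m^{-0.7}\le\lambda^{-1/4}.\qquad∎$$

**Lemma 2 (the best arm stays dominant).**

*Proof.* Let $Z=\sqrt{(\ln\lambda)/20}$ and $z(t)=\min_{j\ne1}z_{1j}(t)$. We prove by induction on $t\in[t_1,T]$ that

1. $x_1(t')\ge1-\Delta/4$ for all $t_1<t'\le t$, and
2. $z(t)\ge Z$.

*Consequences of the first assertion.* It preserves $n_j\le C_2n_1$ through time $t$. If a round $t'\in(t_1,t]$ starts with $w_j<0$, then $z_{1j}\ge c|w_j|\sqrt{\lambda/n_j}$. By Lemma 5(a), a round with $p_j(t')>(t')^{-2}$ must therefore start with
$$w_j\ge-C\sqrt{U(t)\ln t/\lambda}.$$
Apply (2) and (E3) from the last such round, or from time $t_1$ if there is none. This gives $w_j(t)\ge-5-C\sqrt{U(t)\ln t/\lambda}$. Summing over $j\ne1$ proves (3), with $C$ independent of $A$.

Both $U(t)$ and $t$ are at most $KC_2n_1(t)$, and $n_1(t)\ge c_2A\tau$. So (3) yields
$$\frac{\mu_1}{n_1\sigma_1}=\frac{2\sqrt\lambda\,w_1}{n_1^{3/2}}\le CA^{-3/2}\sqrt{\ln\lambda}+\frac{C\sqrt{\ln(KC_2n_1)}}{n_1}.$$
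Fix $A$ so that the first term on the right is at most $Z/2$. For large $\lambda$, this bound and (3) give
$$\mu_1/n_1\le Z\sigma_1,\qquad \mu_1\le\lambda^{-1/4}. \tag{6}$$
Lemma 5(b) now shows that
$$z(t)\le2Z\quad\Longrightarrow\quad1-p_1(t+1)\ge c\lambda^{-0.11}. \tag{7}$$

*Base case.* At $t=t_1$ the first assertion is vacuous. Lemma 1 and (7) give $z(t_1)>2Z$.

*Inductive step.* Since $z(t)\ge Z$, we have $1-p_1(t+1)\le K\lambda^{-1/40}$. Then (E2) gives $x_1(t+1)\ge1-\Delta/4$. By (5), $\mu_j'\le\max\{\mu_j,-\Delta/2\}$ for $j\ne1$. Hence
$$\frac{\mu_1-\mu_j'}{\sqrt{\sigma_1^2+\sigma_j^2}}\ge\min\{z(t),c\sqrt\lambda\}\ge\min\{z(t),2Z\}.$$

If $z(t)>2Z$, then (4) and (6) give $\mu_1'\ge\mu_1-\mu_1/n_1\ge\mu_1-Z\sigma_1$.

If $z(t)\le2Z$, then (7) and (E2) give $1-x_1\ge c\lambda^{-0.11}$. By (4) and (6), $w_1'-w_1\ge\mu_1x_1$, and so $\mu_1'\ge\mu_1$.

In both cases $\mu_1'-\mu_j'\ge Z\sqrt{\sigma_1^2+\sigma_j^2}$. The $\sigma_i$ never increase, so $z(t+1)\ge Z$. ∎

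**Theorem 1 (upper bound).**

*Proof.* On $\mathcal E$ we have $x_1\ge1/2$ after time $t_1$. By (4) and (3),
$$U(T)\le t_1+1+\frac4\Delta w_1(T)\le C\tau+C\sqrt{U(T)\ln T/\lambda}.$$
Thus $U(T)\le C(\tau+\ln T/\lambda)$, and $R_T\le mU(T)/2$. The complement of $\mathcal E$ contributes at most $mT\exp(-cm^{0.3})\le m$ to the expectation. ∎

### A.3 Resonant Case

**Lemma 3 (arms 1 and 2 alternate for order $\tau$ rounds).**

*Proof.* Put
$$q=a+b,\qquad W=w_1+w_2,\qquad\alpha=w_1/W,\qquad s=n_1+n_2 .$$
Apply Lemma 7 to arms 1 and 2 with $D=m^{0.005}$. With probability $1/2-o(1)$, the state after round 1 satisfies $w_i=B_i/K^2+o(1)$ and $n_i=1/K+o(1)$ for all $i$, and
$$-m^{-0.49}\le q\alpha-a<0. \tag{8}$$
We work on this event.

*The schedule.* Let $H(1)=\lceil(b-a)/K\rceil$ and $\beta=H(1)-(b-a)/K$. Resonance gives $0<\beta<1$. Put $\beta_0=\min\{\beta,1-\beta\}/2$. Define a deterministic schedule as follows:

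- If $H(t)\le0$, schedule arm 1 in round $t+1$ and set $H(t+1)=H(t)+b$.
- If $H(t)\ge1$, schedule arm 2 in round $t+1$ and set $H(t+1)=H(t)-a$.

This is addition of $b$ modulo $q$ on $\{1-a,\dots,b\}$. In any $q$ consecutive rounds, arm 2 is scheduled $b$ times and exactly one round starts with $H=0$.

The *stray share* of a round is the share of the unscheduled arms. Let $t_*=\lfloor c_3\tau\rfloor$ and $\varepsilon=\max\{1/\lambda,\,3\tau m^{-0.7}\}=o(1)$. It suffices to show that, outside an event of probability $o(1)$, the total stray share in rounds $2,\dots,t_*$ is at most $\varepsilon$.

*The phase.* Define
$$\rho=bn_1-an_2-H+\beta,\qquad u=(q\alpha-a)s+\beta-\rho .$$
We have $\mu_1-\mu_2=W(\alpha s-n_1)/(n_1n_2)$ and $q(\alpha s-n_1)=u-H$. Therefore
$$z_{12}=\frac{2W\sqrt\lambda\,(u-H)}{q\sqrt{s\,n_1n_2}}. \tag{9}$$

Initially $\rho=o(1)$. In each round, $\rho$ changes by at most $q$ times the stray share, and each credit changes by at most the stray share. Consider any time $t\le t_*$ at which the total stray share is at most $\varepsilon$. Then $\rho=o(1)$, $w_1,w_2\ge c$, and $\mu_j\le-c$ for $j\ge3$. Each arm $j\ge3$ is thus selected with probability at most $e^{-c\lambda}$.

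Since $s\le t_*+1$, we can fix $c_3$ so small that
$$\frac{2W\sqrt\lambda\,\beta_0}{q\,s^{3/2}}\ge\sqrt{10\ln\lambda}. \tag{10}$$
By (9), (10) and Lemma 5(a), the following holds at every such time:

> $(*)$ If $0<u\le1-\beta_0$, and either $H\ne0$ or $u\ge\beta_0$, then a slot in the next round is stray with probability at most $2\lambda^{-5}$.

*Case 1: $\lambda\le m$.* Stop at time $t_*$, or earlier if the total stray share exceeds $1/\lambda$. Before stopping,
$$|q\alpha-a|\,s\le(m^{-0.49}+C/\lambda)(t_*+1)=o(1),$$
because $t_*\le\lambda^{1/3}\le m^{1/3}$. Hence $u=\beta+o(1)$, and $(*)$ applies. The expected stray share up to and including the stopping round is at most $2t_*\lambda^{-5}$. By Markov's inequality, it exceeds $1/\lambda$ with probability $o(1)$.

*Case 2: $\lambda>m$.* We work on $\mathcal E$ and on two further events concerning rounds up to $t_*$:

- (E4) No arm with $p_i\le2m^{-5}$ receives a slot.
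- (E5) Whenever $p_2\ge m^{-0.89}$, we have $x_2\ge p_2/2$.

Both have probability $1-o(1)$, by a union bound and Chernoff's bound. Write $L=\ln m$ and
$$\omega(s)=\frac{\sqrt{ab}\,s^{3/2}}{2W(1)\sqrt\lambda}.$$
We prove the following by induction on $t\le t_*$.

1. Rounds $2,\dots,t$ use only arms 1 and 2, and each has stray share at most $3m^{-0.7}$.
2. Inequality (8) holds at time $t$.
3. At time $t$, $\ u\ge\omega(s)\sqrt{1.45L}$.

They hold at $t=1$ by (10), since $u=\beta+o(1)$.

Assertions 1 and 2 have several consequences. The sum $W$ is constant, $s$ grows by one per round, and $\rho=o(1)$. Also $u\le\beta+o(1)\le1-\beta_0$, and
$$u<\beta_0\quad\Longrightarrow\quad s\ge m^{0.48}. \tag{11}$$
Finally, $n_1=as/q+O(1)$, so (9) gives
$$z_{12}=(1+O(1/s))\,u/\omega(s)\qquad\text{when }H=0. \tag{12}$$

Assume all three assertions through time $t<t_*$, and let $x$ be the stray share of round $t+1$.

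*Assertion 1.* Arms $j\ge3$ receive nothing, by (E4). If $H\ne0$ or $u\ge\beta_0$, then $x=0$ by $(*)$ and (E4). Otherwise arm 1 is scheduled, and (11), (12) and assertion 3 give $z_{12}\ge\sqrt{1.4L}$. Then $p_2\le m^{-0.7}$, and (E2) gives $x\le3m^{-0.7}$.

*Assertion 2.* By (2) and (4), $cx\le\alpha'-\alpha\le Cx$. Also $\rho'=\rho-qx$, so
$$u'-u=(q\alpha-a)+q(\alpha'-\alpha)(s+1)+qx .$$
It follows that
$$-m^{-0.49}+csx\ \le\ u'-u\ \le\ Csx. \tag{13}$$
The lower bound in (8) persists because $\alpha'\ge\alpha$. If $x=0$, then $\alpha'=\alpha$ and the upper bound persists too. If $x>0$, then $u<\beta_0$, and (13) gives $u'\le\beta/2+o(1)$. Hence $(q\alpha'-a)s'=u'-\beta+\rho'<0$.

*Assertion 3.* Let $\Gamma=u-\omega(s)\sqrt{1.5L}$. By (10), $\omega(s)\sqrt{1.5L}<\beta_0$, so $\Gamma(1)\ge0$. There is nothing to prove if $\Gamma(t+1)\ge0$. Otherwise, let $t'\le t$ be the last time with $\Gamma\ge0$.

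By (11), $s\ge m^{0.48}$ at times $t'+1,\dots,t+1$. The term $\omega(s)\sqrt{1.5L}$ grows by at most $C/s$ per round. By (13), $\Gamma$ therefore falls by at most $Cm^{-0.48}$ in each round between times $t'$ and $t+1$.

Now consider a round that starts at a time in $(t',t]$ with $H=0$. There $\mu_1=O(1/s)$, and (12) gives $z_{12}\le\sqrt{1.6L}$. By Lemma 5(b),
$$p_2\ge cm^{-0.88}-Ke^{-c\lambda}.$$
By (E5) and (13), $\Gamma$ rises by at least $cm^{-0.4}$ in this round.

One in every $q$ consecutive rounds starting in $(t',t]$ is of this kind, so every full block of $q$ such rounds raises $\Gamma$. Hence $\Gamma(t+1)\ge-Cm^{-0.48}$. Since $\lambda\le4m^2$ and $s\ge m^{0.48}$, we have $\omega(s)\ge cm^{-0.28}$. At time $t+1$, therefore,
$$u/\omega(s)\ge\sqrt{1.5L}-o(1)\ge\sqrt{1.45L}.$$

This completes the induction. The total stray share is at most $3t_*m^{-0.7}\le\varepsilon$. ∎

**Lemma 4 (cost of exploration).**

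*Proof.* Let $N_t=\sum_{t'\le t}(1-x_1(t'))$, so that $R_T\ge\Delta mN_T$. Put $y=\min\{T/20,\ \ln T/(4\lambda)\}$. If $\mathbb P(N_T>y)\ge1/2$, the claim follows.

Otherwise, $\mathbb P(N_t\le y)\ge1/2$ for each $t\in[T/2,T)$. On the event $N_t\le y$, we have $F_2\le\lambda y\le(\ln T)/4$. Since $\mathrm{Beta}(S_2+1,F_2+1)$ stochastically dominates $\mathrm{Beta}(1,F_2+1)$,
$$\mathbb P(\theta_2>3/4)\ge4^{-F_2-1}\ge T^{-1/2}/4 .$$
On the same event, $w_1\le T/20$ and $n_1\ge9T/20$, so $\mu_1\le1/9$. Markov's inequality gives $\mathbb P(\theta_1<3/4)\ge5/27$. Thus $1-p_1(t+1)\ge cT^{-1/2}$ on this event. Summing over $t$ gives $\mathbb EN_T\ge c\sqrt T$. ∎

**Theorem 2 and Corollary 1 (matching bounds).**

*Proof.* Lemma 3 gives $\mathbb ER_T\ge cm\tau$. For $\lambda\ge1$, Lemma 4 gives $\mathbb ER_T\ge cm\ln T/\lambda$. Together with Theorem 1, these prove Theorem 2.

For fixed $\eta$, we have $\lambda=\Theta(m^2)$ and $\ln T/\lambda=o(1)$. This proves part 1 of the corollary.

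For part 2, let $\lambda_*=(\ln T)^{3/4}(\ln\ln T)^{1/4}$. At $\lambda=\Theta(\lambda_*)$, both terms in Theorem 2 have order $(\ln T/\ln\ln T)^{1/4}$. The first term increases with $\lambda$ and the second decreases, so this is the minimal order where Theorem 2 applies. For $\lambda$ below its threshold, Lemma 4 gives the larger bound $cm\ln T$. ∎

### A.4 General Case

**Theorem 3 (the divisor method phase).**

*Proof.* Write $t=t_m$ and fix $D$. Let $r=C_4\sqrt{t\ln m}/m$, where $C_4$ is a large constant. Then $rm\to\infty$ and $r\sqrt m\to0$.

*Near ties are unlikely.* Fix distinct $i,j\in P$, labeled so that $\phi_{ij}>0$. We claim that
$$\mathbb P\big(\mathcal F_D\text{ and }|G_{kl}|\le r\text{ for some }0\le k,l\le t\big)\to0. \tag{14}$$
By Lemma 7, on $\mathcal F_D$ the inequality $|G_{kl}|\le r$ implies $|g_{kl}+\langle v_{kl},\xi\rangle|\le2r$. For each pair $(k,l)$, this has probability at most $Cr\sqrt m$. On $\mathcal F_D$, it also forces $|g_{kl}|\le CD/\sqrt m$.

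Let $\Lambda$ be the set of integer points $(Kk+1,Kl+1)$ with $0\le k,l\le t$ that satisfy the last inequality. These points and the origin lie in a triangle of area at most $CDt^2/\sqrt m$.

Suppose first that they are not collinear. Pick's theorem, applied to their convex hull, shows that $|\Lambda|$ is at most four times this area. The probability in (14) is then at most $CDt^2r$. This tends to zero when $t=o(m^{2/5}/(\ln m)^{1/5})$.

Suppose next that they are collinear. Then $g_{kl}$ has a common value $g$ on $\Lambda$, each $k$ occurs at most once, and $l+1\ge c(k+1)$. Let $k_0=(r\sqrt m)^{-1/2}$. The pairs with $k<k_0$ contribute at most $Ck_0r\sqrt m\to0$. For the other pairs, $\|v_{kl}-v_\infty\|\le C/k_0$. On $\mathcal F_D$, a near tie at any of them therefore implies
$$|g+\langle v_\infty,\xi\rangle|\le2r+\frac{CD}{k_0\sqrt m}.$$
This single event has probability at most $C(r\sqrt m+D/k_0)\to0$.

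If $B_i/B_j$ is rational, then each $g_{kl}$ is either zero or at least $c/t$ in absolute value. For $t=o(\sqrt m)$, only the collinear case can then occur. This proves (14) for both definitions of $h_m$.

*Each round goes to one arm.* Work on $\mathcal F_D$, outside the events in (14). Suppose that every round after the first has so far given all slots to the arm with the largest mean. The credits are then unchanged. The largest mean is at least $c/t$, while $\mu_j\le CD/\sqrt m=o(1/t)$ for $j\notin P$. So the leader $i$ lies in $P$, and $z_{ij}\ge cm/t$ for $j\notin P$.

For $j\in P\setminus\{i\}$, let $n=\min\{n_i,n_j\}\le t+1$. Then $\mu_i-\mu_j\ge r\mu_i/2\ge cr/n$, and
$$z_{ij}\ge cr\sqrt{\lambda/n}\ge\sqrt{10\ln m}$$
if $C_4$ is large enough. By Lemma 5(a), the probability that some slot in rounds $2,\dots,t$ misses the leader is at most $tmKm^{-5}\to0$.

*The allocation.* Let $k_i$ be the number of these rounds given to $i\in P$. If $k_i\ge1$, then $i$ was the leader at the start of its last round. Hence
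$$\frac{w_i}{n_i(1)+k_i-1}\ge\frac{w_j}{n_j(1)+k_j}\qquad\text{for all }j\in P.$$
The numbers $k_i/w_i$ therefore differ by $O(1)$. Since $w_i=B_i/K^2+o(1)$, the stated proportions follow. Letting $D\to\infty$ after $m\to\infty$ shows that their probability tends to one.

Since $|P|\ge2$, we obtain $\mathbb ER_T\ge cmt_m$ eventually, for every admissible sequence $t_m$. Suppose $\delta_m=\mathbb ER_T/(mh_m)$ tended to zero along a subsequence. Then $t_m=\lceil h_m\max\{\sqrt{\delta_m},h_m^{-1/2}\}\rceil$ would give a contradiction. Hence $\mathbb ER_T\ge cmh_m$. ∎

**Proposition 1 (when the slowdown is absent).**

*Proof.* By Hoeffding's inequality, with probability $1-Ce^{-cm}$ the first round leaves all shares and credits within a prescribed small constant of $1/K$ and $B_i/K^2$.

In part 1, this gives $\mu_1>0$ and $\mu_j\le-c$ for $j\ne1$. These inequalities persist while arm 1 takes every slot.

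In part 2, each posterior is based on $\Theta(m^2)$ duels and has mean close to $1/2+B_i/(K-1)$. The arm with the largest Borda score thus leads by a constant. No posterior changes while that arm takes every slot.

In both parts, (1) shows that a slot misses the leader with probability at most $Ke^{-cm^2}$. So the leader takes every slot in rounds $2,\dots,T$, except with probability $Ce^{-cm}$. Since $Te^{-cm}\to0$, the stated bounds follow. ∎
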